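\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\sM}{\mathcal{M}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\lcm}{\operatorname{lcm}}

\begin{document}

\title{\Large\bf Factorized Multi-Information Maximization:\\ Sharp Stability and Unequal State Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For variables with a common number of states, Merkh and Mont\'ufar showed that an average of marginal multi-informations has the same maximizers as the multi-information exactly when the margins form a connected covering. We strengthen this to a linear inequality between the two optimality gaps, and find its best constant for every weighted family of margins. We also obtain the exact criterion and the best constant for unequal state spaces, in a range that contains the one treated by Ay and Knauf. There, connectivity has to hold at every size level, and a divisibility condition appears.
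\end{abstract}

\section{Introduction}

The multi-information $I$ of finitely many random variables is the Kullback-Leibler divergence of their joint distribution from the independence model. Ay~\cite{Ay} initiated the study of its maximizers. Ay and Knauf~\cite{AK} described them when the largest variable has sufficiently many states, a condition met by every system of $N$-ary variables. For general exponential families, optimality conditions and algorithms were developed by Mat\'u\v{s}~\cite{Matus}, Rauh~\cite{Rauh}, and Alexandr and Ho\c{s}ten~\cite{AH}.

Since $I$ depends on the entire joint table, it is convenient to replace it by a weighted sum $I_w$ of the multi-informations of small margins. Merkh and Mont\'ufar~\cite[Theorem~11]{MM} proved that, for $N$-ary variables and equal weights, $I_w$ has the same maximizers as $I$ if the margins form a connected covering, and strictly more otherwise. We know of no later strengthening of this theorem. It leaves two questions. How much multi-information is guaranteed when $I_w$ is only nearly maximal? And what is the criterion when the variables have different numbers of states? The second question is raised in the discussion of~\cite{MM}, with~\cite{AK} as the suggested model.

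We answer the first question by the inequality
\[
\max I_w-I_w(p)\;\ge\;\kappa\,\big(\max I-I(p)\big),
\]
where $\kappa$ is an explicit partition connectivity of the margins. For $N$-ary variables, $\kappa$ is the best constant for every $N$, every family of margins and all weights (Theorem~\ref{thm:sharp}). The theorem of~\cite{MM} corresponds to deciding whether $\kappa>0$. More generally, we compute the maximum of $I_w-\gamma I$ for every real $\gamma$ (Theorem~\ref{thm:bound}).

For the second question, Theorem~\ref{thm:main} gives a necessary and sufficient condition, again with the best constant. It applies throughout the range of~\cite{AK} and to some systems beyond it. The picture is richer than for $N$-ary variables: the maximizers of one fixed connected covering can equal those of $I$, strictly contain them, be strictly contained in them, or avoid them, depending on the numbers of states.

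The inequality combines two known tools. One is a lemma on polymatroids by Abo Khamis, Kolaitis, Ngo and Suciu~\cite{AKNS}. The other is the Dilworth truncation of a submodular function; see~\cite{Narayanan} and~\cite[Chapter~48]{Schrijver}. For pair margins of $N$-ary variables, $\kappa$ is the strength of a graph~\cite{Cunningham}, and the inequality could also be derived from the Chow--Liu bound~\cite{CL} by packing spanning trees~\cite{NW,Tutte}. The hypergraph version of the strength occurs in secret key agreement~\cite{Chan}.

Section~\ref{sec:def} fixes notation and Section~\ref{sec:known} recalls the maximizers of $I$. Section~\ref{sec:fact} defines the factorized measures and the constant $\kappa$. Section~\ref{sec:near} treats near-maximizers and Section~\ref{sec:max} treats exact maximizers. The two tools are proved in Section~\ref{sec:tools}. Section~\ref{sec:disc} summarizes the results and the cases left open.

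\section{Multi-information and deficits}
\label{sec:def}

Let $V=\{1,\dots,n\}$ with $n\ge2$, and let $X_i$ take values in $\{1,\dots,N_i\}$. We call $N_i$ the \emph{size} of $X_i$ and assume $2\le N_1\le\dots\le N_n$. The multi-information of $X_A=(X_i)_{i\in A}$ is
\[
I(X_A)=\sum_{i\in A}H(X_i)-H(X_A),
\]
regarded as a function of the joint distribution $p$. We write $I=I(X_V)$ and denote its set of maximizers by $\sM$.

For nonempty $A$ put $N_A=\max_{i\in A}N_i$, and define the \emph{deficit}
\[
d_A:=\sum_{i\in A}\log N_i-\log N_A-I(X_A).
\]
For any $t\in A$ with $N_t=N_A$, the chain rule gives
\begin{equation}\label{eq:deficit}
d_A=\sum_{i\in A\setminus\{t\}}\big(\log N_i-H(X_i)\big)+H(X_A\mid X_t).
\end{equation}
Thus $d_A\ge0$, with equality exactly when each $X_i$, $i\in A\setminus\{t\}$, is uniformly distributed and is a function of $X_t$.

A \emph{polymatroid} is a nondecreasing submodular set function that vanishes on $\emptyset$. Entropy is a polymatroid, and hence so is
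\begin{equation}\label{eq:g}
g(A):=H(X_A)+\sum_{i\in A}\big(\log N_i-H(X_i)\big)=\sum_{i\in A}\log N_i-I(X_A).
\end{equation}
We have $g(A)=d_A+\log N_A$. In particular $g(\{i\})=\log N_i$ for every $p$.

Let $K_1<\dots<K_s$ be the distinct sizes, and put $K_0=1$ and $\ell_r=\log(K_r/K_{r-1})$. The \emph{levels} are the sets $V_r=\{i\colon N_i\ge K_r\}$ for $r=1,\dots,s$. We also put $V_{s+1}=\emptyset$. Note that $\log N_i=\sum_{r\colon i\in V_r}\ell_r$.

\section{Maximizers of the multi-information}
\label{sec:known}

A \emph{uniform coupling} is a distribution of $(X_1,\dots,X_{n-1})$ under which each variable is uniform. Its \emph{atoms} are the points of its support. Let $\nu$ be the least number of atoms of a uniform coupling. The following is the case $A=V$ of~\eqref{eq:deficit}.

\begin{proposition}[{\cite[Lemma~4.1 and Theorem~4.3]{AK}}]\label{prop:AK}
The bound $I\le\sum_{i<n}\log N_i$ is attained if and only if $N_n\ge\nu$. In that case $\sM$ consists of the distributions under which $X_1,\dots,X_{n-1}$ are uniform and are functions of $X_n$.
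\end{proposition}

A uniform coupling with at most $N_n$ atoms therefore extends to an element of $\sM$, by letting $X_n$ number the atoms.

Ay and Knauf construct such a coupling as follows. Let $\omega$ be uniform on $(0,1]$ and set $X_i=\lceil N_i\omega\rceil$ for $i<n$. The points $k/N_i$ cut $(0,1]$ into
\[
m:=\big|\{k/N_i\colon i<n,\ 1\le k\le N_i\}\big|
\]
intervals, which we call \emph{cells}. Hence $N_{n-1}\le\nu\le m\le\lcm(N_1,\dots,N_{n-1})$. If $N_n\ge m$, let $X_n$ be the index of the cell containing $\omega$, counted from the left. The result is the \emph{interval distribution} $p^*\in\sM$. The condition $N_n\ge m$ is the range treated in~\cite{AK}. For $N$-ary variables, $\nu=m=N$.

\begin{remark}
Theorem~4.4 of~\cite{AK} asserts that $\nu=m$. We use only $\nu\le m$, because a known cake dissection into nine pieces (see~\cite{OEIS}) shows that the inequality can be strict. The numbers $1,2,4,5,7,8,10,11,12$ can be grouped into five, four or three equal sums:
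\begin{gather*}
12=1+11=2+10=4+8=5+7,\\
1+2+12=4+11=5+10=7+8,\\
8+12=2+7+11=1+4+5+10.
\end{gather*}
So for $(N_1,\dots,N_{n-1})=(3,4,5)$ we have $\nu\le9<10=m$. Two copies of these pieces give $\nu\le18<20=m$ for $(6,8,10)$.
\end{remark}

\section{Factorized measures and their strength}
\label{sec:fact}

Fix a nonempty family $\Lambda$ of subsets of $V$ and weights $w_\lambda>0$. Single variables have multi-information zero, so we assume $|\lambda|\ge2$ for all $\lambda\in\Lambda$.

\begin{definition}[Weighted factorized multi-information]
We set
\[
I_w:=\sum_{\lambda\in\Lambda}w_\lambda I(X_\lambda),
\]
and denote its set of maximizers by $\sM_w$.
\end{definition}

The measure $I_\Lambda$ of~\cite{MM} has $w_\lambda=1/|\Lambda|$. When $\Lambda$ consists of all pairs it is called the FMI.

For a partition $P$ of a set $U\subseteq V$, let $P[A]$ be the number of blocks that meet $A$. The submodular function
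\[
f(B):=\sum_{\lambda\colon\lambda\cap B\ne\emptyset}w_\lambda
\]
satisfies $\sum_{B\in P}f(B)=\sum_\lambda w_\lambda P[\lambda]$.

\begin{definition}[Strength]
The \emph{strength} of a nonempty set $U\subseteq V$ is
\[
\sigma(U):=\min_P\frac{\sum_{\lambda\colon\lambda\cap U\neq\emptyset}w_\lambda(P[\lambda]-1)}{|P|-1}
=\min_P\frac{\sum_{B\in P}f(B)-f(U)}{|P|-1}.
\]
Here $P$ runs over the partitions of $U$ with at least two blocks, and $\sigma(U)=\infty$ if $|U|=1$. We put
\[
\kappa:=\min_{1\le r\le s}\sigma(V_r).
\]
The family $\Lambda$ is \emph{levelwise connected} if, whenever a level is split into two nonempty parts, some $\lambda\in\Lambda$ meets both parts.
\end{definition}

Levelwise connectedness is equivalent to $\kappa>0$. For $N$-ary variables the only level is $V$, and the condition says that $\Lambda$ is a connected covering.

\begin{definition}[Aligned and rigid sets]
A nonempty set $A\subseteq V$ is \emph{aligned} if $n\in A$, or if $N_i$ divides $N_A$ for all $i\in A$. It is \emph{rigid} if it is aligned and $N_A\ge N_n-1$.
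\end{definition}

For $N$-ary variables every set is rigid. If $N_n\ge m$, then~\eqref{eq:deficit} shows that $d_A(p^*)=0$ for every aligned $A$.

\section{Near-maximizers of the factorized multi-information}
\label{sec:near}

We first bound $I_w$ in terms of $I$ by a maximum over partitions. No assumption on the sizes is needed for the bound.

\begin{theorem}[Values of $I_w$ vs.\ $I$]\label{thm:bound}
For every real $\gamma$ and every joint distribution,
\begin{equation}\label{eq:bound}
I_w-\gamma I\le\sum_{r=1}^s\ell_r\max_{P}\Big(\sum_{\lambda\in\Lambda}w_\lambda\big(|\lambda\cap V_r|-P[\lambda]\big)-\gamma\big(|V_r|-|P|\big)\Big),
\end{equation}
where the $r$th maximum is over all partitions $P$ of $V_r$. Moreover:
\begin{enumerate}
\item[(a)] The bound is attained if each size divides the next, in particular for $N$-ary variables.
\item[(b)] Suppose the variables are $N$-ary and the optimal partition $P$ is unique. Then equality holds if and only if the vectors $X_B$, $B\in P$, are independent and each has maximum multi-information.
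\end{enumerate}
\end{theorem}

\begin{proof}
Let $F_\gamma(U)$ be the minimum of $\sum_{B\in P}(f(B)-\gamma)$ over all partitions $P$ of $U$. By~\eqref{eq:g} and the identity $\sum_{i\in A}\log N_i=\sum_r\ell_r|A\cap V_r|$, inequality~\eqref{eq:bound} is equivalent to
\begin{equation}\label{eq:gbound}
\sum_\lambda w_\lambda g(\lambda)-\gamma g(V)\ge\sum_r\ell_rF_\gamma(V_r).
\end{equation}

Proposition~\ref{prop:coverage} provides numbers $\mu(B)\ge0$, indexed by the nonempty $B\subseteq V$, such that $h(A)=\sum_{B\colon B\cap A\ne\emptyset}\mu(B)$ satisfies $h\le g$, with equality on singletons and on $V$. Proposition~\ref{prop:greedy} provides $y\in\mathbb R^V$ such that $y(B):=\sum_{i\in B}y_i\le f(B)-\gamma$ for all nonempty $B$, and $y(V_r)=F_\gamma(V_r)$ for all $r$. Then
\begin{equation}\label{eq:chain}
\begin{split}
\sum_\lambda w_\lambda g(\lambda)-\gamma g(V)
&\ge\sum_\lambda w_\lambda h(\lambda)-\gamma h(V)=\sum_B\mu(B)\big(f(B)-\gamma\big)\\
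&\ge\sum_B\mu(B)\,y(B)=\sum_iy_i\log N_i=\sum_r\ell_r\,y(V_r).
\end{split}
\end{equation}
This proves~\eqref{eq:gbound}.

\smallskip
For (a), choose an optimal partition $P_r$ of each level. Take independent variables $Z_{r,B}$, $B\in P_r$, with $Z_{r,B}$ uniform on $K_r/K_{r-1}$ values. Let $X_i$ be the tuple of all $Z_{r,B}$ with $i\in B$. It is uniform on $N_i$ values, and $g(A)=H(X_A)=\sum_r\ell_rP_r[A]$. This gives equality in~\eqref{eq:gbound}.

\smallskip
For (b), a distribution of the stated form has $g(A)=\sum_{B\in P}g(A\cap B)=P[A]\log N$, and so gives equality.

Conversely, assume equality and let $\mu(C)>0$. Since $V$ is the only level, we may use in~\eqref{eq:chain} the vector $y$ that Proposition~\ref{prop:greedy} gives for the chain $V\supseteq V\setminus C$. Equality forces $C$ to be tight, meaning $y(C)=f(C)-\gamma$. Adding $C$ to a partition of $V\setminus C$ into tight sets gives a partition of $V$ with value $y(V)=F_\gamma(V)$. By uniqueness, $C\in P$. Since $h(\{i\})=\log N$ for all $i$, it follows that $h(A)=P[A]\log N$.

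For any given $k$, Proposition~\ref{prop:coverage} lets us choose $h$ to agree with $g$ on all pairs containing $k$. Hence $d_{\{i,k\}}=0$ whenever $i$ and $k$ share a block, and~\eqref{eq:deficit} gives $d_B=0$ for all $B\in P$. Finally, $g(V)=h(V)=\sum_{B\in P}g(B)$. This says $H(X_V)=\sum_{B\in P}H(X_B)$, which is independence.
\end{proof}

Now take $\gamma=\kappa$. By the definition of the strength, the partition with one block is optimal on each level, so $F_\kappa(V_r)=f(V_r)-\kappa$. We also have $\sum_r\ell_rf(V_r)=\sum_\lambda w_\lambda\log N_\lambda$ and $\sum_r\ell_r=\log N_n$. Thus~\eqref{eq:gbound} becomes
\begin{equation}\label{eq:def-ineq}
\sum_{\lambda\in\Lambda}w_\lambda d_\lambda\ge\kappa\,d_V,
\end{equation}
for arbitrary sizes. The next theorem shows that $\kappa$ is optimal also for many systems whose sizes do not divide one another.

\begin{theorem}[Optimality gaps of $I_w$ vs.\ $I$]\label{thm:sharp}
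Assume one of the following:
\begin{enumerate}
\item[(i)] $N_n\ge m$ and every $\lambda\in\Lambda$ is aligned;
\item[(ii)] $N_n\ge\nu$ and every $\lambda\in\Lambda$ contains $n$.
\end{enumerate}
Then
\begin{equation}\label{eq:sharp}
\min_{p\notin\sM}\;\frac{\max I_w-I_w(p)}{\max I-I(p)}=\kappa .
\end{equation}
In particular, $\sM_w\subseteq\sM$ if and only if $\Lambda$ is levelwise connected. For $N$-ary variables, (i) always holds.
\end{theorem}

\begin{proof}
In both cases some distribution makes $d_V$ and all $d_\lambda$ vanish: $p^*$ in case (i), and any element of $\sM$ in case (ii). The quotient in~\eqref{eq:sharp} is therefore $\sum_\lambda w_\lambda d_\lambda/d_V$. It remains to find a distribution with $d_V>0$ and equality in~\eqref{eq:def-ineq}.

In case (ii), choose $i<n$ with $f(\{i\})$ minimal. For a partition $P$ of a level $V_r$,
\[
\sum_{B\in P}f(B)-f(V_r)=\sum_{B\in P\colon n\notin B}f(B)\ge(|P|-1)f(\{i\}),
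\]
with equality for the partition $\{\{i\},V\setminus\{i\}\}$ of $V$. Hence $\kappa=f(\{i\})$. Take an element of $\sM$ and replace $X_i$ by a constant. For sets $A\ni n$ we get $d_A=\log N_i$ if $i\in A$, and $d_A=0$ otherwise. This gives equality.

\smallskip
In case (i), let $r$ be the largest index with $\sigma(V_r)=\kappa$. Let $P$ be a partition of $V_r$ attaining this strength, and let $B_0$ be its block containing $n$.

We claim that $V_{r+1}\subseteq B_0$. We may assume $r<s$. Take $y$ from Proposition~\ref{prop:greedy} for the chain of levels and $\gamma=\kappa$. All levels are then tight. Since
\[
y(V_r)=f(V_r)-\kappa=\sum_{B\in P}\big(f(B)-\kappa\big),
\]
all blocks of $P$ are tight too. The nonempty sets $B\cap V_{r+1}$, $B\in P$, thus partition the tight set $V_{r+1}$ into tight sets. If there were two or more of them, we would get $\sigma(V_{r+1})\le\kappa$, contrary to the choice of $r$. This proves the claim.

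Put $K=K_r$. Under $p^*$, every variable of size $K$ equals $Z=\lceil K\omega\rceil$. This includes $X_n$ if $N_n=K$, because then $|V_r|\ge2$ forces $N_{n-1}=m=N_n$. Let $Y$ be the tuple of all $\lceil L\omega\rceil$ with $L\mid K$ and $1\le L<K$. It is a function of $Z$ that does not distinguish $Z=1$ from $Z=2$. Hence $c:=H(Z\mid Y)>0$.

We now modify $p^*$. Set $Z_{B_0}=Z$. For the other blocks $B\in P$, draw $Z_B$ from the conditional distribution of $Z$ given $Y$, so that $\omega$ and these variables are mutually independent given $Y$. Each $Z_B$ is uniform and determines $Y$. For $i\in B\ne B_0$, replace $X_i$ by $Z_B$. By the claim, only variables of size $K$ are replaced. We show that every aligned set $A$ now has
\begin{equation}\label{eq:extremal}
d_A=c\,\max\{P[A]-1,0\}.
\end{equation}

If $A$ contains no variable of size $K$, then its margin is unchanged and $P[A]\le1$, so both sides vanish. Otherwise let $t=\max A$. There are two cases.
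\begin{itemize}
\item If $t\in B_0$, then $X_t$ is unchanged and is a function of $\omega$. Since $d_A(p^*)=0$, it determines $Z$, hence $Y$, and all unchanged variables of $A$.
\item If $t\in B\neq B_0$, then $X_t=Z_B$ determines $Y$. Here $n\notin A$ and $N_A=K$, so by alignment the variables of $A\setminus V_r$ are components of $Y$.
\end{itemize}
In both cases $X_t$ determines $Y$ and all of $X_A$, apart from the variables $Z_{B'}$ of the $P[A]-1$ blocks $B'$ that meet $A$ and miss $t$. Given $Y$, these variables and $X_t$ are mutually independent. Hence $H(X_A\mid X_t)=c\,(P[A]-1)$. All variables other than $X_n$ are uniform, so~\eqref{eq:deficit} gives~\eqref{eq:extremal}.

Applying~\eqref{eq:extremal} to the sets $\lambda$ and to $V$ yields $d_V=c\,(|P|-1)>0$ and $\sum_\lambda w_\lambda d_\lambda=\kappa\,d_V$.
\end{proof}

The exact constant tells us which margins give the best guarantee.

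\begin{corollary}[Best margins of bounded cardinality]\label{cor:design}
Consider $N$-ary variables and $2\le k\le n$. Among all families with $|\lambda|\le k$ and $\sum_\lambda w_\lambda=1$, the largest value of~\eqref{eq:sharp} is $(k-1)/(n-1)$. It is attained by equal weights on all $k$-subsets. For $k=2$ it is also attained by equal weights on any spanning tree.
\end{corollary}

\begin{proof}
The partition into singletons gives $\kappa\le(k-1)/(n-1)$. Now fix a partition $P$ of $V$. Draw a uniform $k$-subset $\lambda$ by choosing one point and then $k-1$ others. Each of the $|P|-1$ blocks missing the first point is met with probability at least $(k-1)/(n-1)$. The mean of $P[\lambda]-1$ is thus at least $(|P|-1)(k-1)/(n-1)$, as required. Finally, at least $|P|-1$ of the $n-1$ edges of a spanning tree join different blocks.
\end{proof}

\begin{example}
Take four $N$-ary variables and all four triples, each with weight $1/4$. Then $\kappa=2/3$. A connected covering needs two triples, and two triples of unit weight have strength $1$. Splitting the weights among minimal connected coverings would therefore give only the constant $1/2$. So the tree packing argument for pairs does not give the best constant for larger margins.
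\end{example}

\section{Maximizers of the factorized multi-information}
\label{sec:max}

We begin with a first order condition, analogous to the projection property of divergence maximizers~\cite{Ay,Matus}. Put
\[
\Lambda_0=\{\lambda\in\Lambda\colon n\notin\lambda\},\qquad
C_w=\sum_{\lambda\in\Lambda}w_\lambda\sum_{i\in\lambda\setminus\{n\}}\log N_i .
\]

\begin{lemma}\label{lem:critical}
Let $N_n\ge\nu$ and $p\in\sM$. Then $I_w(p)=C_w-\sum_{\lambda\in\Lambda_0}w_\lambda H(X_\lambda)$. If also $p\in\sM_w$, then
\begin{equation}\label{eq:critical}
C_w+\sum_{\lambda\in\Lambda_0}w_\lambda\log p(x_\lambda)=\max I_w\qquad\text{for all }x\in\supp p .
\end{equation}
\end{lemma}

\begin{proof}
On $\supp p$ define
\[
\phi(x)=\sum_{\lambda\in\Lambda}w_\lambda\log\frac{p(x_\lambda)}{\prod_{i\in\lambda}p(x_i)}.
\]
Its mean is $I_w(p)$. By Proposition~\ref{prop:AK}, $p(x_i)=1/N_i$ for $i<n$, and $p(x_\lambda)=p(x_n)$ if $n\in\lambda$. So $\phi(x)$ is the left side of~\eqref{eq:critical}, which gives the first assertion.

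For $x,x'\in\supp p$, the derivative of $I_w(p+\varepsilon(\delta_x-\delta_{x'}))$ at $\varepsilon=0$ is $\phi(x)-\phi(x')$. Both signs of $\varepsilon$ are allowed, so at a maximizer $\phi$ is constant and equals its mean.
\end{proof}

\begin{theorem}[Maximizers of $I_w$ vs.\ $I$]\label{thm:main}
Assume $N_n\ge m$ or $N_n>\nu$. For all positive weights the following hold.
\begin{enumerate}
\item[(a)] $\sM\subseteq\sM_w$ if and only if every $\lambda\in\Lambda$ is rigid. In that case~\eqref{eq:sharp} holds.
\item[(b)] $\sM=\sM_w$ if and only if every $\lambda\in\Lambda$ is rigid and $\Lambda$ is levelwise connected.
\end{enumerate}
\end{theorem}

Among the systems attaining the bound of Proposition~\ref{prop:AK}, the hypothesis excludes only those with $N_n=\nu<m$. For given $N_1,\dots,N_{n-1}$, this is at most one value of $N_n$.

\begin{proof}
\emph{Rigidity is sufficient.}
Let $p\in\sM$ and let $\lambda$ be rigid. It suffices to show $d_\lambda(p)=0$. Put $t=\max\lambda$. If $N_t=N_n$, apply~\eqref{eq:deficit} with this $t$, first to $V$ and then to $\lambda$.

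Otherwise $K:=N_t=N_n-1$, and all sizes in $\lambda$ divide $K$. The variable $X_t$ is uniform and is a function of $X_n$, which has $K+1$ states. So each value of $X_t$ comes from a single state of mass $1/K$, except that one value may come from two states with masses in $(0,1/K)$. For $i\in\lambda$, each fiber of the map $X_n\mapsto X_i$ has mass $1/N_i$, a multiple of $1/K$. No fiber can contain just one of the two exceptional states. Hence $X_i$ is a function of $X_t$, and $d_\lambda(p)=0$.

\smallskip
\emph{Rigidity is necessary when $N_n\ge m$.}
Suppose $\sM\subseteq\sM_w$. For $\lambda\in\Lambda_0$ we have $p^*(x_\lambda)\le1/N_\lambda$. At the support point $x=(1,\dots,1)$, equality holds for all $\lambda\in\Lambda_0$ at once. By~\eqref{eq:critical}, it then holds throughout $\supp p^*$. Each $1/N_i$, $i\in\lambda$, is a sum of such masses, so $N_i\mid N_\lambda$. Thus every $\lambda\in\Lambda$ is aligned. All $d_\lambda$ then vanish at $p^*$, hence on $\sM_w$, and hence on $\sM$.

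Assume that some $\lambda$ has $K:=N_\lambda\le N_n-2$. Put $t=\max\lambda$ and choose $i\in\lambda\setminus\{t\}$, so that $N_i\mid K$. Call the intervals $((k-1)/K,k/K]$ the $K$-intervals. We construct a refinement of the cells into at most $N_n$ intervals, with two members $J,J'$ of equal length, such that $J$ is a proper part of a $K$-interval and $\lceil N_i\omega\rceil$ takes different values on $J$ and $J'$.
\begin{itemize}
\item Suppose some $L\ge3$ among $N_1,\dots,N_{n-1}$ does not divide $K$. Use the cells themselves. Let $J$ be the cell ending at $1/L$, and $J'$ the cell starting at $1-1/L$. They have equal length by symmetry, and $1/L$ is interior to a $K$-interval. Also $J\subseteq(0,1/3]$ and $J'\subseteq(2/3,1]$, while $[1/3,2/3]$ contains a multiple of $1/N_i$.
\item Otherwise every cut point is a multiple of $1/K$ or equals $1/2$. Take the $K$-intervals and halve those with indices $1$ and $\lfloor K/2\rfloor+1$. The resulting $K+2\le N_n$ intervals refine the cells. Let $J=(0,1/(2K)]$, and let $J'\subseteq(1/2,1]$ be the right half of the second halved interval. Then $\lceil N_i\omega\rceil$ equals $1$ on $J$ and is at least $2$ on $J'$.
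\end{itemize}
Let $X_n$ number the intervals of the refinement. Set $X_j=\lceil N_j\omega\rceil$ for $j<n$, and then exchange the values of $X_i$ on $J$ and $J'$. The resulting distribution lies in $\sM$. But $X_i$ takes two values on the $K$-interval containing $J$, so it is not a function of $X_t$. This contradicts $d_\lambda=0$.

\smallskip
\emph{Rigidity is necessary when $\nu<N_n<m$.}
Suppose $\sM\subseteq\sM_w$. We show that $\Lambda_0$ is empty. If it is not, fix $\lambda\in\Lambda_0$ and $j<i$ in $\lambda$. Let $q$ be a uniform coupling with $\nu$ atoms. If $N_i=N_j$, we choose $q$ with $X_i=X_j$, which is possible because replacing $X_i$ by $X_j$ does not increase the number of atoms. The atoms do not all have the same mass, since otherwise $\nu\ge\lcm(N_1,\dots,N_{n-1})\ge m$.

Call two atoms adjacent if they differ in both coordinates $i$ and $j$. We claim that this graph is connected. The atoms not adjacent to $x$, including $x$, have total mass at most $1/N_i+1/N_j-q(x)<1$. So no atom is isolated. Suppose two edges lie in different components. Each endpoint of one then agrees with each endpoint of the other in coordinate $i$ or $j$. In the coordinates $(i,j)$, the edges are therefore the two diagonals of a rectangle $\{a,a'\}\times\{b,b'\}$. This is incompatible with $X_i=X_j$, so $N_i>N_j\ge2$. Take an atom whose $i$th coordinate is neither $a$ nor $a'$. Its $j$th coordinate differs from one of $b,b'$, say from $b$. It is then adjacent to the atoms at $(a,b)$ and $(a',b)$, which lie on different diagonals. This contradiction proves the claim.

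Hence there are adjacent atoms $x,z$ with $q(x)<q(z)$. Let $x',z'$ arise from $x,z$ by exchanging their $i$th coordinates, and put
\[
q'=q+q(x)\,(\delta_{x'}+\delta_{z'}-\delta_x-\delta_z).
\]
This is a uniform coupling with at most $\nu+1\le N_n$ atoms, and $z$ is one of them. Both $q$ and $q'$ extend to elements of $\sM$. So~\eqref{eq:critical} gives
\[
\sum_{A\in\Lambda_0}w_A\log q'(z_A)=\sum_{A\in\Lambda_0}w_A\log q(z_A).
\]
If $i\notin A$, the $A$-margin is unchanged. If $i\in A$, then $x_A$ and $z'_A$ both differ from $z_A$, and so
\[
q'(z_A)-q(z_A)=q(x)\big(\mathbf 1[x'_A=z_A]-1\big)\le0 .
\]
For $A=\lambda$ this is strict, since $x'_j=x_j\ne z_j$. That contradicts the equality of the two sums.

\smallskip
\emph{The constant and part (b).}
Suppose every $\lambda$ is rigid. If $N_n\ge m$, case (i) of Theorem~\ref{thm:sharp} applies. If $\nu<N_n<m$, then $\nu>N_{n-1}$. Indeed, a uniform coupling with $N_{n-1}$ atoms has equal masses, which forces $N_1,\dots,N_{n-1}$ to divide $N_{n-1}$ and gives $m=\nu$. Thus $N_n\ge N_{n-1}+2$, every rigid set contains $n$, and case (ii) applies. This proves~\eqref{eq:sharp}. Part (b) follows from (a) and the criterion for $\sM_w\subseteq\sM$ in Theorem~\ref{thm:sharp}.
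\end{proof}

For $N$-ary variables and equal weights we recover~\cite[Theorem~11]{MM}. For unequal sizes, the agreement between the FMI and $I$ turns out to be exceptional.

\begin{corollary}[Maximizers of the FMI vs.\ $I$]
Let $n\ge3$, and assume $N_n\ge m$ or $N_n>\nu$. The FMI has the same maximizers as $I$ if and only if
\[
N_1\mid N_2,\qquad N_2=\dots=N_{n-1},\qquad N_n\le N_2+1 .
\]
\end{corollary}

\begin{proof}
The family of all pairs is levelwise connected. Rigidity of $\{1,2\}$ gives the first and third conditions. Alignment of the pairs $\{2,j\}$, $2<j<n$, then gives the second. Conversely, the three conditions make every pair rigid.
\end{proof}

One may ask only that every maximizer of $I_w$ maximize $I$. For $N_n\ge m$, Theorem~\ref{thm:sharp} settles this when all sets are aligned. The next statement settles the remaining families for almost all weights.

\begin{proposition}\label{prop:disjoint}
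Let $N_n\ge m$ and suppose some $\lambda\in\Lambda$ is not aligned. Then $\sM_w\cap\sM=\emptyset$ for all $w$ outside a finite union of hyperplanes.
\end{proposition}

\begin{proof}
By Proposition~\ref{prop:AK}, $\sM$ is a finite union of polytopes, one for each choice of the maps $X_n\mapsto X_i$. By Lemma~\ref{lem:critical}, $I_w$ is convex on each of them. If $\sM_w$ meets $\sM$, it therefore contains one of their finitely many vertices. Fix such a vertex $v$.

If some margin $v_\lambda$, $\lambda\in\Lambda_0$, is not uniform on its support, then comparing~\eqref{eq:critical} at two support points confines $w$ to a hyperplane.

Otherwise, the support of each $v_\lambda$, $\lambda\in\Lambda_0$, has cardinality divisible by $L_\lambda=\lcm(N_i\colon i\in\lambda)$. Its entropy is then at least $\log L_\lambda$. Under $p^*$, the vector $X_\lambda$ is a function of $\lceil L_\lambda\omega\rceil$, so its entropy is at most $\log L_\lambda$. If $\lambda$ is not aligned, this is strict, since $L_\lambda\ge2N_\lambda$ and the values $1$ and $2$ give the same $X_\lambda$. Lemma~\ref{lem:critical} yields $I_w(p^*)>I_w(v)$, so $v\notin\sM_w$.
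\end{proof}

\begin{example}
Take $n=3$ and the connected covering $\Lambda=\{\{1,2\},\{1,3\}\}$. Each of the following systems has $N_3\ge m$.
\begin{center}
\begin{tabular}{cccc}
\hline
sizes & the set $\{1,2\}$ & levelwise connected & relation\\
\hline
$(2,2,3)$ & rigid & yes & $\sM_w=\sM$\\
$(2,4,4)$ & rigid & no & $\sM_w\supsetneq\sM$\\
$(2,2,4)$ & aligned, not rigid & yes & $\sM_w\subsetneq\sM$\\
$(2,3,4)$ & not aligned & no & $\sM_w\cap\sM=\emptyset$\\
\hline
\end{tabular}
\end{center}
All rows hold for all positive weights. In the last row, the only hyperplane arising in Proposition~\ref{prop:disjoint} is $w_{\{1,2\}}=0$.
\end{example}

\begin{remark}\label{rem:233}
The criterion of Theorem~\ref{thm:main} can fail when $N_n<\nu$. For sizes $(2,3,3)$, Rauh~\cite{Rauh} computed that $\max I=\log(3+2\sqrt2)$, with a unique maximizer up to symmetry. This value is attained by
\[
p=\big(1-\tfrac1{\sqrt2}\big)(\delta_{111}+\delta_{122})+(\sqrt2-1)\,\delta_{233}.
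\]
For $\Lambda=\{\{1,2\},\{2,3\}\}$ with unit weights, $I-I_w$ is the conditional mutual information of $X_1$ and $X_3$ given $X_2$. It is nonnegative and vanishes on $\sM$. Hence $\sM_w=\sM$, although $\{1,2\}$ is not aligned. For unequal weights, the function $\phi$ from the proof of Lemma~\ref{lem:critical} is not constant on $\supp p$, so $p\notin\sM_w$. Any criterion covering this system must depend on the weights.
\end{remark}

\section{Set functions and partitions}
\label{sec:tools}

We now prove the two known facts used in Section~\ref{sec:near}. The first is~\cite[Lemma~3.10]{AKNS}, with the equality on pairs made explicit.

\begin{proposition}\label{prop:coverage}
Let $g$ be a polymatroid on $V$ and let $k\in V$. There are numbers $\mu(B)\ge0$, $\emptyset\ne B\subseteq V$, such that $h(A)=\sum_{B\colon B\cap A\ne\emptyset}\mu(B)$ satisfies $h\le g$. Equality holds on $V$, on singletons, and on pairs containing $k$.
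\end{proposition}

\begin{proof}
Relabel so that $k=1$, and write $[j]=\{1,\dots,j\}$. Define
\[
c_j(A)=\big(g([j])-g([j-1])\big)-\big(g([j]\cup A)-g([j-1]\cup A)\big).
\]
Since $g$ is a polymatroid, $c_j$ is nondecreasing, and $c_j(\emptyset)=0$. The sum $\sum_jc_j(A)$ telescopes to $g(A)$. For nonempty $A$ put
\[
h(A)=\sum_{j=1}^n\max_{i\in A}c_j(\{i\})\le g(A).
\]
Equality is clear on singletons. It holds on $V$ because $c_j(V)=c_j(\{j\})$. It holds on $\{1,i\}$ because $c_1(\{1,i\})=c_1(\{1\})$ and $c_j(\{1,i\})=c_j(\{i\})$ for $j\ge2$.

Finally, $\max_{i\in A}c_j(\{i\})$ is the length of the set of $\tau\ge0$ for which $B_{j,\tau}=\{i\colon c_j(\{i\})>\tau\}$ meets $A$. So $h$ has the required form, where $\mu(B)$ is the sum over $j$ of the lengths of $\{\tau\ge0\colon B_{j,\tau}=B\}$.
\end{proof}

The second is the greedy construction for the Dilworth truncation~\cite{Narayanan,Schrijver}. As before, $F_\gamma(U)$ is the minimum of $\sum_{B\in P}(f(B)-\gamma)$ over the partitions $P$ of $U$, with $F_\gamma(\emptyset)=0$.

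\begin{proposition}\label{prop:greedy}
Let $f$ be submodular, let $\gamma\in\mathbb R$, and let a chain of subsets of $V$ be given. There is $y\in\mathbb R^V$ with $y(B)\le f(B)-\gamma$ for all nonempty $B$, and with the following properties, where a nonempty $B$ is called \emph{tight} if equality holds.
\begin{enumerate}
\item[(a)] If two tight sets intersect, their union and intersection are tight.
\item[(b)] Each member $U$ of the chain has a partition into tight sets, and $y(U)=F_\gamma(U)$.
\end{enumerate}
\end{proposition}

\begin{proof}
Order $V$ so that the members of the chain are initial segments. Recursively, let $y_i$ be the minimum of $f(B)-\gamma-y(B\setminus\{i\})$ over the sets $B$ with last element $i$. Then all the inequalities hold, and each $i$ is the last element of a tight set.

For intersecting tight sets $B$ and $C$,
\begin{align*}
y(B)+y(C)=f(B)+f(C)-2\gamma&\ge f(B\cup C)+f(B\cap C)-2\gamma\\
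&\ge y(B\cup C)+y(B\cap C).
\end{align*}
The two ends are equal, which proves (a).

An initial segment $U$ is covered by its tight subsets, and by (a) the maximal ones are disjoint. They form a partition with value $y(U)$. Every other partition of $U$ has value at least $y(U)$, which proves (b).
\end{proof}

\section{Discussion}
\label{sec:disc}

We compared the multi-information with weighted sums of marginal multi-informations, both at the maximum and away from it.

\paragraph{Near-maximizers of $I_w$ vs.\ $I$}
For $N$-ary variables and a connected covering, a distribution within $\varepsilon$ of $\max I_w$ is within $\varepsilon/\kappa$ of $\max I$. The factor $1/\kappa$ cannot be reduced (Theorem~\ref{thm:sharp}). For the FMI it equals $n-1$, and the $n-1$ pairs of a spanning tree give the same guarantee as all $\binom n2$ pairs (Corollary~\ref{cor:design}).

\paragraph{Maximizers of $I_w$ vs.\ $I$}
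With unequal sizes, the two inclusions have different causes. Rigidity ensures that $I_w$ keeps all maximizers of $I$. Given rigidity, levelwise connectedness ensures that it has no others (Theorem~\ref{thm:main}). In contrast to the $N$-ary case, adding a margin can destroy the agreement.

\subsection*{Possible generalizations}

Inequalities~\eqref{eq:bound} and~\eqref{eq:def-ineq} hold for all sizes, but our classification does not cover $N_n<\nu$ or $N_n=\nu<m$. In the first case the maximizers of $I$ are themselves unknown in general, and Remark~\ref{rem:233} shows that a different kind of criterion is needed. In the second case rigidity still implies $\sM\subseteq\sM_w$, and we do not know whether it is necessary. We also do not know whether the exceptional hyperplanes in Proposition~\ref{prop:disjoint} can be removed.

\end{document}
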